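# Privacy-Conscious Diffusion Without Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RIPOSTE algorithm of Giakkoupis et al. spreads an item through a social network while keeping each user's opinion of it differentially private. With independent opinions, items below a popularity threshold die out on every network. Items above it were proved to spread on a family of random graphs, and were expected to spread on many graphs of high expansion. We show that after one change to the algorithm, namely counting the copies that a user receives, global expansion is unnecessary. The privacy parameter, the threshold and the bound for unpopular items stay the same. Consider an undirected $n$-user network with maximum degree $\Delta$ and minimum degree $d\ge C\ln^3 n$, in which every cut with more than $d/2$ users on each side has at least $C\Delta\ln n$ edges. A popular item started at any $C\Delta\ln n$ users then reaches *every* user with high probability. On some of these networks RIPOSTE reaches only polylogarithmically many. Without the degree condition, conductance $C/d$ suffices to reach most users in expectation. Both results extend to strongly connected directed networks. We also prove that the orders $\Delta\ln n$ and $1/d$ are optimal for all private protocols that contain unpopular items and observe only the numbers of copies received and of uninformed followers.

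## 1 Introduction

Reposting a message is a public endorsement, so people may hold back from passing on a sensitive message that they support. Giakkoupis, Guerraoui, Jégou, Kermarrec and Mittal [6] proposed leaving the decision to a randomized algorithm, RIPOSTE. It has parameters $0<\delta<1<\lambda$. A user with at most $s$ uninformed followers reposts to all of them with probability about $\lambda/s$ if she likes the item, and $\delta/s$ otherwise. This is $\ln(\lambda/\delta)$-differentially private.

Suppose that each user likes the item independently with probability $p$, and let $p^*=(1-\delta)/(\lambda-\delta)$. It is shown in [6] that for $p<p^*$ the expected audience is proportional to the number of initial recipients, on any network. For $p>p^*$, the item is shown to reach a constant fraction of a network in which followers are chosen at random. The authors point out that the second result fails on general graphs, and they suggest high expansion as a condition under which it should often hold.

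Social networks, however, contain large communities with comparatively few edges between them. We therefore ask how well connected a network must be for *some* algorithm of this kind to spread popular items, with no loss in the other two guarantees.

**Our Contribution: Optimal Connectivity Conditions.** RIPOSTE decides once per user and ignores later copies of the item. Our variant, CC-RIPOSTE, lets the probability of having reposted grow with the number of copies. It needs no information about the state of the followers and attaches no data to the item. It keeps the privacy parameter and the bound on unpopular items of [6] exactly (Theorems 1 and 2).

We describe the other results for undirected networks with degrees between $d$ and $\Delta$. The item has popularity $p>p^*$ and starts from an arbitrary set of $\sigma$ users. The constants $C,c>0$ depend only on $\lambda,\delta,p$.

- If the conductance is $\varphi\ge C/d$, the expected fraction of users who miss the item is at most $e^{-c\sigma/\Delta}+e^{-c\varphi d}$ (Theorem 5).
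- If $d\ge C\ln^3n$, and every cut with more than $d/2$ users on each side has at least $C\Delta\ln n$ edges, then everyone receives the item with probability at least $1-e^{-c\sigma/\Delta}-1/n$ (Theorem 6).

The second condition does not ask cuts to grow with the size of their sides. It holds on a path thickened by a polylogarithmic factor, where RIPOSTE dies out even if everybody likes the item (Theorem 12).

The requirements on conductance and on cut size are optimal up to constant factors (Theorem 11). This lower bound covers every private protocol that contains unpopular items and bases its decisions on the numbers of copies received and of uninformed followers. The protocol may even be designed for the particular network.

The analysis in [6] compares the cascade with a branching process. That comparison fails on our networks, where most copies may go to users who already have one. We instead show that a cascade can stop early only if a certain supermartingale is large on the part of the network that it has failed to fill. We then show that this part is close to one of few candidate sets, and take a union bound.

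**Related Work.** The privacy mechanism of [6] descends from randomized response [16]. Later work on private gossip [1,9] protects the identity of the source, which is a different goal. We know of no published extension of the spreading theorem of [6] to general networks.

Acting once enough neighbors have acted is the classical threshold model [8,17]. Uniformly random thresholds are those of the linear threshold model of Kempe, Kleinberg and Tardos [12]. Our rule is a threshold rule of this type, with the threshold distribution taken from the reposting probabilities of [6]. Cascades of such rules have been analyzed on random networks [17], and Pęski [15] studies the equilibria of related games on networks of large degree.

The closest mathematical results concern percolation. On a regular graph, the degree-based version of RIPOSTE is site percolation, for which giant components are known under pseudorandomness or expansion assumptions [3,14]. Counting copies makes the process resemble bond percolation. Diskin, Erde, Kang and Krivelevich [2] proved that bond percolation with probability $(1+\epsilon)/d$ has a giant component on $d$-regular graphs of growing degree and conductance at least $C/d$. They also showed that this order is necessary. Theorems 5 and 11(b) are counterparts of these results, and Theorem 5 allows unequal degrees and directed edges. Theorem 6 applies far below this conductance.

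Union bounds over cuts go back to Karger [11]. His sampling theorem needs *all* cuts to be large, and no network has edge connectivity above $\Delta$. We therefore count cuts only up to approximation, using the extension of Karger's bound in [5]. Telling cuts apart by sampled vertices is an idea found in Kleinberg's detection sets [13]. For recent uses of cut counting and isoperimetry in percolation on general graphs, see [4,10].

## 2 The Diffusion Algorithm

The network is a simple directed graph $G=(V,E)$ with $n\ge2$ users. An edge $(u,v)$ means that $v$ follows $u$, and an undirected edge stands for two opposite edges. User $u$ has $k_u$ followers, and $\Delta=\max_u k_u$. Each user in a set $S$ of $\sigma$ *seeds* receives one copy of the item from outside. A user reposts at most once, and a repost sends one copy to each of her followers.

For $x\in[0,1]$, let
$$F_{\rm like}(x)=\min\Big\{\lambda x,\ 1-\frac\delta\lambda(1-\delta x)\Big\},\qquad F_{\rm dis}(x)=\delta x,$$
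and let both functions be constant for $x\ge1$. The minimum equals $\lambda x$ exactly when $x\le1/(\lambda+\delta)$. RIPOSTE reposts with probability $F(1/s)$, where $F$ is the function for the user's opinion. Its degree-based version, DB-RIPOSTE, uses $s=k_u$.

**CC-RIPOSTE Algorithm (Copy-Counting Riposte):** For each item, the device of a user $u$ with $k_u>0$ draws one secret uniform number $X_u\in[0,1]$. When the $j$-th copy arrives, it reposts if $X_u\le F(j/k_u)$ and it has not reposted before.

Let $\tau_u\in\{1,2,\dots,\infty\}$ be the least $j$ that passes this test, with $\tau_u=\infty$ if $k_u=0$. The final set of reposters is the smallest set that contains every user $u$ who gets at least $\tau_u$ copies from that set and from outside. Hence it does not depend on the order of delivery.

The test for $j=1$ is that of DB-RIPOSTE. So CC-RIPOSTE can be coupled to inform a superset of the users informed by DB-RIPOSTE, and it inherits the random-graph guarantee of [6, Theorem 7].

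### 2.1 Privacy

A mechanism is *$\varepsilon$-differentially private* if changing one user's opinion changes the probability of each event by a factor of at most $e^\varepsilon$. In our setting an observer also learns *which* copy triggered a repost. This costs no additional privacy.

**Theorem 1 (Privacy).** *The vector $(\tau_u)_{u\in V}$ is $\ln(\lambda/\delta)$-differentially private. Hence so is the complete record of deliveries and reposts, under any scheduler that has no access to the opinions or the secret numbers.*

The proof is in Appendix A.1.

### 2.2 Dissemination

We use the uniform opinion model of [6] throughout: users like the item independently with probability $p$. Put $m=p\lambda+(1-p)\delta$ and $\beta=|m-1|$. Then $m>1$ exactly when $p>p^*$. The thresholds $\tau_u$ are independent, and
$$\Pr(\tau_u\le j)\le mj/k_u,\quad\text{with equality if } j/k_u\le 1/(\lambda+\delta).\tag{1}$$

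**Theorem 2 (Unpopular items).** *If $p<p^*$, then for every $G$ and $S$, the expected number of copies delivered by CC-RIPOSTE is at most $\sigma/\beta$.*

This is the bound of [6, Theorem 5], except that duplicate copies are now counted too. The proof is in Appendix A.2.

For popular items we assume that $G$ is strongly connected, and we measure its cuts as follows.

**Definition 3 (Effective degree).** *The effective degrees are the unique positive numbers $\rho_u$ with*
$$\rho_u=\sum_{(v,u)\in E}\rho_v/k_v\qquad\text{and}\qquad\max_u\rho_u/k_u=1.$$
*Edge $(v,u)$ has weight $w_{vu}=\rho_v/k_v$. Let $d=\min_u\rho_u$ and $\operatorname{vol}A=\sum_{u\in A}\rho_u$, and let $\partial A$ be the total weight of the edges leaving $A$.*

Thus $\rho$ is a stationary measure of the walk that moves to a random follower. Weight $\rho_u$ enters and leaves each $u$, so $\partial A=\partial(V\setminus A)$. In an undirected network, $\rho_u=k_u$ and $\partial A$ is the number of edges in the cut.

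**Definition 4 (Connectivity).** *For $0<\varphi\le1$ and $\kappa>0$, the network is $(\varphi,\kappa)$-connected if every $A\subseteq V$ satisfies*
$$\partial A\ge\min\{\kappa,\ \varphi\operatorname{vol}A,\ \varphi\operatorname{vol}(V\setminus A)\}.$$
*It has conductance at least $\varphi$ if this holds with the term $\kappa$ omitted.*

For every $p>p^*$ there are constants $C,c>0$, depending only on $\lambda,\delta,p$, for which the next two theorems hold.

**Theorem 5 (Popular items, weak expansion).** *If $G$ has conductance at least $\varphi$ and $\varphi d\ge C$, then for every $S$, the expected fraction of users that CC-RIPOSTE fails to inform is at most $e^{-c\sigma/\Delta}+e^{-c\varphi d}$.*

**Theorem 6 (Popular items, no global expansion).** *If $G$ is $(\varphi,\kappa)$-connected with $\kappa\ge C\Delta\ln n$ and $d\ge C\varphi^{-2}\ln^3n$, then for every $S$, CC-RIPOSTE informs all users with probability at least $1-e^{-c\sigma/\Delta}-1/n$.*

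In an undirected network, every set of at most $d/2$ users has $\partial A\ge\frac12\operatorname{vol}A$. Taking $\varphi=1/2$ therefore gives the version of Theorem 6 stated in the introduction.

The proofs rest on three lemmas. We first fix the constants. Let $\gamma=(1+m)/2$, so that $1<\gamma<m$. Choose $\theta>0$, and then $a>0$, small enough that
$$\theta\le\frac1{2(\lambda+\delta)},\qquad m(1-\gamma\theta)>\gamma,\qquad m\big(1-e^{-a(1-\gamma\theta)}\big)\ge a\gamma.\tag{2}$$
Set
$$\eta=\frac{(\gamma-1)\theta}4,\qquad b=\frac{\ln2}a,\qquad J=\lceil b/\eta\rceil,\qquad K=J+b+1.$$
For large $C$, the hypotheses of either theorem give $d\ge2(\lambda+\delta)$, which we assume from now on.

We deliver one copy per step from a first-in first-out queue, which initially holds the seeds' copies. The recipient decides within that step whether to repost. The *history* consists of the recipients and their decisions so far, and it determines the next recipient. There are at most $\sigma+|E|$ steps.

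After step $t$, let $j_v(t)$ be the number of copies that $v$ has received, and let $x_v(t)\in\{0,1\}$ indicate whether she has reposted. Define
$$Z_v(t)=\begin{cases}\min\{j_v(t),\theta\rho_v\}/k_v&\text{if }x_v(t)=0,\\ \theta&\text{if }x_v(t)=1,\end{cases}\qquad \xi_u(t)=\sum_{(v,u)\in E}\big(\gamma Z_v(t)-x_v(t)\big).$$
Informally, $\xi_u$ measures how far the reposts of $u$'s in-neighbors fall short of a cautious forecast.

Let $\zeta_u(t)$ be the process $\xi_u(t)$ stopped at the step in which the $J$-th in-neighbor of $u$ reposts. Symbols without the argument $t$ denote final values. Put
$$Y_u=\frac1a\ln\frac{e^{a\xi_u}+e^{a\zeta_u}}2,\qquad Y(U)=\sum_{u\in U}Y_u.$$

**Lemma 7 (Tail bounds).** *For every user $u$, every fixed $U\subseteq V$ and every $r\ge0$,*
$$\Pr(\xi_u\ge r)\le e^{-ar}\qquad\text{and}\qquad\Pr\big(Y(U)\ge r\big)\le e^{-ar/\Delta}.$$

*Proof.* Condition on the history. Let $v$ be the next recipient, and suppose that she holds $j$ copies. Only her term $\gamma Z_v-x_v$ can change in this step. Call its increment $I$. We claim that $\mathbf E[e^{aI}]\le1$.

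If $v$ has already reposted, then $I=0$. Otherwise, $I\le-(1-\gamma\theta)<0$ if she reposts now, and $I\le\gamma/k_v$ if she does not. If $j\ge\theta\rho_v$, the latter increment is $0$ and the claim follows.

If $j<\theta\rho_v$, then $(j+1)/k_v\le\theta+1/d\le1/(\lambda+\delta)$. The history reveals only that $\tau_v>j$, so by (1) she reposts with probability $q\ge m/k_v$. By (2),
$$\mathbf E[e^{aI}]\le e^{a\gamma/k_v}\Big(1-q\big(1-e^{-a(1-\gamma\theta)}\big)\Big)\le e^{a\gamma/k_v}\,(1-a\gamma/k_v)\le1.$$

Hence $e^{a\xi_u(t)}$ is a supermartingale starting at $1$, and Markov's inequality gives the first bound.

The process $M_u(t)=\frac12\big(e^{a\xi_u(t)}+e^{a\zeta_u(t)}\big)$ is also a positive supermartingale starting at $1$. In each step it changes only for the at most $\Delta$ followers of the recipient. So the one-step ratio of $\prod_{u\in U}M_u(t)^{1/\Delta}$ is a geometric mean of $\Delta$ numbers, after padding with ones. Each has conditional expectation at most $1$. By the AM–GM inequality the product is a supermartingale. Its final value is $e^{aY(U)/\Delta}$, which gives the second bound. □

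We now describe the final state. Define the *level* of user $u$ as $\psi_u=\min\{1,\,j_u/(\theta\rho_u)\}$, and put
$$W=\{u:\psi_u\ge1/2\},\qquad Q=\sum_{(v,u)\in E}w_{vu}\,\psi_v(1-\psi_u),\qquad \operatorname{err}(A)=\sum_u|\psi_u-\mathbf 1_A(u)|.$$
All users in $W$ are informed, and $Q$ is a fractional version of the cut around $W$. We write $\oplus$ for symmetric difference.

**Lemma 8 (Final state).** *In every execution $\partial W\le4Q$, and every $A\subseteq V$ satisfies*
$$\operatorname{err}(A)\le\big(2Q+\operatorname{vol}(W\oplus A)\big)/d,\tag{3}$$
$$3\eta Q+|S\setminus A|\le Y(V\setminus A)+K\sum_{u\notin A}\psi_u+\sum_{u\in A}(1-\psi_u)\xi_u.\tag{4}$$

*Proof.* An edge leaving $W$ contributes at least a quarter of its weight to $Q$, so $\partial W\le4Q$.

Let $R=\sum_u\rho_u\psi_u(1-\psi_u)$. Since weight $\rho_u$ both enters and leaves $u$,
$$Q-R=\frac12\sum_{(v,u)\in E}w_{vu}(\psi_v-\psi_u)^2\ge0.$$
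As $|\psi_u-\mathbf 1_W(u)|\le2\psi_u(1-\psi_u)$ and $\rho_u\ge d$, inequality (3) follows. Also, $j_u=\theta\rho_u\psi_u$ whenever $\psi_u<1$, so
$$\sum_u(1-\psi_u)j_u=\theta R\le\theta Q.\tag{5}$$

To prove (4) we bound $\sum_u(1-\psi_u)\xi_u$ from both sides. At the end the queue is empty, so exactly $i_u=j_u-\mathbf 1_S(u)$ in-neighbors of $u$ have reposted. Since $\rho_v\le k_v$, we have $Z_v\ge\theta\psi_v\rho_v/k_v$ for every $v$. Therefore
$$\xi_u\ge\gamma\theta\sum_{(v,u)\in E}w_{vu}\psi_v-j_u+\mathbf 1_S(u).$$
Multiplying by $1-\psi_u$, summing and using (5) gives
$$\sum_u(1-\psi_u)\xi_u\ \ge\ 4\eta Q+\sum_{u\in S}(1-\psi_u)\ \ge\ 4\eta Q+|S\setminus A|-\sum_{u\notin A}\psi_u.\tag{6}$$

For the upper bound let $y_u=\max\{\xi_u,-J\}$, so that $(1-\psi_u)\xi_u\le y_u+J\psi_u$. If $i_u<J$, then $\zeta_u=\xi_u>-J$ and $y_u=Y_u$. If $i_u\ge J$, then $\zeta_u\ge-J$ and $y_u\le\max\{\xi_u,\zeta_u\}\le Y_u+b$. In this second case we also have $1\le\psi_u+(1-\psi_u)j_u/J$. So in both cases
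$$(1-\psi_u)\xi_u\le Y_u+(J+b)\psi_u+\frac bJ(1-\psi_u)j_u.$$
Sum this over $u\notin A$. By (5), the last terms add up to at most $\eta Q$. Comparing with (6) gives (4). □

We would like to take $A=W$ in (4), but Lemma 7 applies only to sets fixed in advance. The next lemma supplies a short list of sets that can stand in for $W$. Its proof is in Appendix A.3.

**Lemma 9 (Approximate cut counting).** *Let $G$ be $(\varphi,\kappa)$-connected with $\kappa\ge\Delta$ and $d\ge1$, and let $L=601\lceil8\varphi^{-2}\ln n\rceil\ln n$. For each integer $\alpha\ge1$ there is a family $\mathcal N_\alpha$ of at most $n^{300\alpha}$ sets with the following property. For every $U\subseteq V$ with $\partial U\le\alpha\kappa$, some $A\in\mathcal N_\alpha$ has $\operatorname{vol}(U\oplus A)\le L\alpha\kappa$.*

The polylogarithmic factor $L$ affects the accuracy of the list but not its size. This is why it appears only in the degree condition of Theorem 6, while the cut condition stays optimal.

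**Proof of Theorem 5.** Take $C\ge\max\{2K/\eta,\ 6/(a\eta)\}$.

Suppose first that $\operatorname{vol}W\le\operatorname{vol}(V\setminus W)$. Then $\operatorname{vol}W\le4Q/\varphi$, and (3) gives $\operatorname{err}(\emptyset)\le6Q/(\varphi d)\le3\eta Q/K$. Inequality (4) with $A=\emptyset$ now yields $Y(V)\ge\sigma$. By Lemma 7, this case has probability at most $e^{-a\sigma/\Delta}$.

In the other case, $\operatorname{err}(V)\le6Q/(\varphi d)$ in the same way. Let $B=\eta\varphi d/3$ and $\Xi=\sum_u\max\{\xi_u-B,0\}$. Inequality (4) with $A=V$ gives
$$3\eta Q\le B\operatorname{err}(V)+\Xi\le2\eta Q+\Xi.$$
Uninformed users have level $0$, so their number is at most
$$\operatorname{err}(V)\le\frac{6\,\Xi}{\eta\varphi d}\le a\,\Xi.$$
Lemma 7 gives $\mathbf E[a\Xi]\le ne^{-aB}$. Adding the contributions of the two cases proves the theorem. □

**Proof of Theorem 6.** Let $B=\max\{K,\ (3/a)\ln n\}$. For large $C$, the hypotheses imply those of Lemma 9, and also
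$$d\ge\frac{5BL}\eta\qquad\text{and}\qquad\frac{a\eta\kappa}{8\Delta}\ge302\ln n.$$
Consider three bad events:

1. $Y(V)\ge\sigma$.
2. $\xi_u>B$ for some $u$.
3. $Y(V\setminus A)\ge\eta\alpha\kappa/8$ for some $\alpha\in\{2,4,8,\dots\}$ and some $A\in\mathcal N_\alpha$.

By Lemma 7, their probabilities are at most $e^{-a\sigma/\Delta}$, $n^{-2}$ and $\sum_\alpha n^{300\alpha-302\alpha}\le n^{-2}$, respectively. Since $2n^{-2}\le1/n$, it suffices to show that $W=V$ when none of them occurs.

Call a set $A$ *close* if $\operatorname{vol}(W\oplus A)\le8LQ$. For a close set, (3) gives $B\operatorname{err}(A)\le10BLQ/d\le2\eta Q$. As event 2 does not occur, the last two terms of (4) add up to at most $B\operatorname{err}(A)$. Hence
$$\eta Q+|S\setminus A|\le Y(V\setminus A)\qquad\text{for every close }A.\tag{7}$$

Suppose that $\partial W\ge\kappa$. Choose $\alpha\in\{2,4,\dots\}$ with $\alpha\kappa/2\le\partial W<\alpha\kappa$, so that $\alpha\kappa\le8Q$. By Lemma 9, some $A\in\mathcal N_\alpha$ is close. Then (7) shows that event 3 occurs, a contradiction.

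So $\partial W<\kappa$. By Definition 4, either $W$ or its complement has volume at most $4Q/\varphi\le8LQ$. That is, $\emptyset$ or $V$ is close. If $\emptyset$ were close, (7) would give event 1. Hence $V$ is close, and (7) reads $\eta Q\le0$. Closeness then gives $\operatorname{vol}(V\setminus W)=0$, so $W=V$. □

## 3 Lower Bounds

We now show that the requirements $\kappa=\Omega(\Delta\ln n)$ and $\varphi=\Omega(1/d)$ cannot be relaxed. This holds even for protocols that combine copy counts with the follower information used by RIPOSTE.

**Definition 10 (Local protocol).** *A user's view is the pair $(j,s)$, where $j$ is the number of copies she has received, including any outside copy, and $s$ is her number of uninformed followers. A scheduler calls the devices of informed users one at a time, and never calls a device twice with the same view. A called device decides whether to repost, using the user's opinion, its own independent coins and the views it has been called with. Reposts are delivered at once. The program may depend on the user and on the whole graph $G$.*

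*The protocol is $\varepsilon$-private if, for every view, the decision at a device's first call is $\varepsilon$-differentially private. It is $\Gamma$-contained on $G$ if, for some popularity $p_0$, the expected number of informed users is at most $\Gamma|S|$ for every $S$ and every scheduler.*

RIPOSTE, DB-RIPOSTE and CC-RIPOSTE all meet this definition, with $\varepsilon=\ln(\lambda/\delta)$, $p_0=0$ and $\Gamma=1/(1-\delta)$.

**Theorem 11 (Optimality).** *Fix $\varepsilon\ge0$, $\Gamma\ge1$ and $0<\omega<1$. There is $c'>0$ such that the following holds for every sufficiently large $D$ divisible by $3$ and every integer $\ell\ge D$. There are undirected networks $G_1$ and $G_2$, each with degrees in $\{D,D+1\}$ and with $\ell\le n\le\ell^3$ users, such that:*

*(a) $G_1$ is $(c',\,c'\Delta\ln n)$-connected, and every $\varepsilon$-private local protocol that is $\Gamma$-contained on $G_1$ informs $O(\sigma\Delta n^\omega)$ users in expectation.*

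*(b) $G_2$ has conductance at least $c'/d$, and every $\varepsilon$-private local protocol that is $\Gamma$-contained on $G_2$ informs $O(\sigma\Delta)$ users in expectation.*

*Both bounds hold for every popularity, seed set and scheduler. The implied constants depend only on $\varepsilon,\Gamma,\omega$.*

For example, take $D$ of order $\ln^4\ell$. Then $G_1$ meets all the hypotheses of Theorem 6 except for the constant in front of $\Delta\ln n$. Yet polylogarithmically many seeds inform only $n^{\omega+o(1)}$ users in expectation.

**Proof of Theorem 11.** Let $\chi=2\Gamma e^\varepsilon$ and assume $D\ge12\chi$. Let $\kappa\ge1$ be an integer, to be chosen later.

*The networks.* We use the standard fact that cubic bipartite graphs with $r$ vertices per side and spectral gap bounded away from zero exist for all $r\ge3$. Take $r=\max\{3,\lceil9\kappa/D\rceil\}$, and replace each vertex by $D/3$ twins and each edge by a complete bipartite graph. Call the result a *block*. It is $D$-regular and bipartite, with $N\le2D+6\kappa$ users and at least $3\kappa$ on each side.

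The replacement adds only zero eigenvalues to the random-walk matrix. By Cheeger's inequality, the cubic graphs and the blocks all have conductance at least an absolute constant $h\in(0,1]$. Assume $hD\ge2$.

Given a connected graph $H$ of maximum degree at most $3$, take one block per vertex. For each edge of $H$, join the two blocks by a matching of $\kappa$ edges. Choose all endpoints of matching edges to be distinct and on the left sides of their blocks, and call them *gates*.

For $A\subseteq V$, let $\mathcal X$ be the set of blocks that have more than half of their users in $A$. Let $\nu$ be the number of users on which $A$ differs from the union of these blocks. Let $e_H(\mathcal X)$ be the size of the cut of $H$ defined by $\mathcal X$. Each user lies on at most one matching edge, so
$$\partial A\ge hD\nu+\kappa\,e_H(\mathcal X)-\nu\ge hD\nu/2+\kappa\,e_H(\mathcal X).\tag{8}$$
Moreover,
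$$\min\{\operatorname{vol}A,\operatorname{vol}(V\setminus A)\}\le2D\big(\nu+N\min\{|\mathcal X|,|\mathcal X^c|\}\big).\tag{9}$$

*Gates rarely repost.* Seed a gate $u$ and her matched partner, and call $u$ first. Her view is $(1,D)$, and a repost would inform $D$ users. By containment, she reposts with probability at most $2\Gamma/D$ for at least one of the two opinions. By privacy, the probability is at most $\chi/D$ for both.

Now fix any popularity and seed set, and draw all opinions and coins in advance. Call a block *closed* if none of its gates would repost at a first call with view $(1,D)$. Different blocks are closed independently.

Nobody in a closed block without seeds ever reposts. Indeed, until the first repost in that block, only its gates can be informed, each by one copy from her partner. Gates of one block are not adjacent, so an informed gate has view $(1,D)$. She can be called only once with this view, and she declines.

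Consequently, every block containing an informed user is joined to a seeded block by a path in $H$ with no closed interior block.

*(a)* Let $H$ be a path on $\ell$ vertices, and let $\kappa=\lceil\omega D\ln\ell/(8\chi)\rceil$. By (8) and (9), the network is $(h/4,\kappa)$-connected. We have $N=O(D\ln\ell)$ and $n=\ell N\le\ell^3$, so $\kappa=\Omega(\Delta\ln n)$.

A block is closed with probability at least
$$z=(1-\chi/D)^{2\kappa}\ge e^{-4\chi\kappa/D}\ge e^{-2}\ell^{-\omega/2}.$$
The expected number of blocks reached is therefore at most $\sigma(1+2/z)$. Multiplying by $N$ gives $O(\sigma D\ell^{\omega/2}\ln\ell)=O(\sigma\Delta n^\omega)$ users.

*(b)* Let $H$ be the cubic graph above with $\ell$ vertices per side, and let $\kappa=\lfloor D/(12\chi)\rfloor$. Then $N\le8D$ and $n\le16\ell^2\le\ell^3$. By (8) and (9), the conductance is at least $h\kappa/(16D^2)=\Omega(1/d)$.

A block fails to be closed with probability at most $3\kappa\chi/D\le1/4$. At most $3\cdot2^{i-1}$ paths of length $i$ start at any vertex of $H$. So the expected number of blocks reached is at most
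$$\sigma\Big(1+\sum_{i\ge1}3\cdot2^{i-1}4^{-(i-1)}\Big)=7\sigma,$$
which gives at most $56\sigma D$ users. □

The same construction shows that the term $e^{-c\sigma/\Delta}$ in Theorems 5 and 6 has the right form. For any $\kappa$, if the seeds are matched pairs of gates, then nobody reposts with probability at least $e^{-2\chi\sigma/D}$.

Finally, Theorem 6 does not hold for the original algorithm. A *thick path* consists of layers of $D$ users, with consecutive layers completely joined. We take the number of layers to be a multiple of $3$.

**Theorem 12 (Separation from RIPOSTE).** *A thick path is $(1/2,\,D^2/2)$-connected. If $D\ge2\lambda$, then RIPOSTE informs $O(\sigma D)$ of its users in expectation. This holds for every popularity, seed set and execution order, and for any valid upper bounds $s$.*

The proof is in Appendix A.4. Take $D$ of order $\ln^4n$ and $\sigma$ of order $\ln^6n$. Then RIPOSTE informs $O(\ln^{10}n)$ users in expectation, even when $p=1$. For every fixed $p>p^*$, CC-RIPOSTE informs all $n$ users with probability $1-O(1/n)$.

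## 4 Conclusion

Counting duplicate copies costs nothing in the privacy parameter or in the bound for unpopular items. On networks of at least polylogarithmic minimum degree, it replaces global expansion by cuts of order $\Delta\ln n$, and no local protocol that is private and contained can work with cuts of smaller order in general. The price is more reposting, since a user who receives many copies reposts with constant probability.

We do not know whether the degree condition of Theorem 6 can be lowered from $\ln^3n$ to $\ln n$. Our lower bounds do not cover protocols that attach data to the item or distinguish between senders.

## APPENDIX

## A Omitted Proofs

### A.1 Proof of Theorem 1

For finite $j$, $\Pr(\tau_u=j)$ is the integral of $F'$ over $[(j-1)/k_u,\ j/k_u]$. On $[0,1]$, the slope of $F_{\rm dis}$ is $\delta$ and the slope of $F_{\rm like}$ is $\lambda$ or $\delta^2/\lambda$. Beyond $1$, both slopes vanish. So the two probabilities are within a factor $\lambda/\delta$ of each other.

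The probability that $\tau_u=\infty$ is $(\delta/\lambda)(1-\delta)$ if $u$ likes the item, and $1-\delta$ otherwise. These also differ by a factor $\lambda/\delta$.

The other thresholds are independent of $\tau_u$ and unaffected by $u$'s opinion. Finally, the record is a function of the thresholds and the scheduler's own randomness. □

### A.2 Proof of Theorem 2

Let $j_u$ be the final number of copies received by $u$. Let $j_u^-\le j_u$ be the same number when $\tau_u$ is replaced by $\infty$. Then $j_u^-$ is independent of $\tau_u$, and $u$ reposts only if $\tau_u\le j_u^-$. By (1),
$$k_u\Pr(u\text{ reposts})\le m\,\mathbf E[j_u^-]\le m\,\mathbf E[j_u].$$
Every copy comes from outside or from a repost. Summing over $u$ therefore gives $\mathbf E\big[\sum_uj_u\big]\le\sigma+m\,\mathbf E\big[\sum_uj_u\big]$. Since $m=1-\beta$, the claim follows. □

### A.3 Proof of Lemma 9

In an undirected weighted graph, call an edge *$k$-heavy* if every cut separating its endpoints has weight at least $k$. The *$k$-projection* of a cut is its set of $k$-heavy edges. We use the following result.

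**Projection theorem [5].** *In a graph with $n'$ vertices, for $x\ge1$, the cuts of weight at most $xk$ have at most $(n')^{2x}$ distinct $k$-projections.*

It is stated in [5] for $k$ at least the edge connectivity. For smaller $k$ all edges are heavy, and the bound follows from the case where $k$ equals the edge connectivity.

Replace $G$ by the undirected graph with weights $c_{uv}=(w_{uv}+w_{vu})/2$, where absent edges have weight $0$. Its weighted degrees are $\rho_u$ and its cut weights are $\partial A$.

Let $\Lambda=\kappa/\varphi$. If $\Lambda>\operatorname{vol}V/2$, the graph has conductance at least $\varphi$, and $\mathcal N_\alpha=\{\emptyset,V\}$ works because $L\ge1/\varphi$. So assume $\Lambda\le\operatorname{vol}V/2\le n^2$. Every set of volume at most $\Lambda$ then satisfies $\partial A\ge\varphi\operatorname{vol}A$.

*Step 1: Short walks leave small sets.* This step is a standard spectral-profile argument [7]. Let $P(u,v)=c_{uv}/\rho_u$ and $\tilde P=(I+P)/2$. Put $t=\lceil8\varphi^{-2}\ln n\rceil$ and $\mu_v=\tilde P^t(v,\cdot)$. We claim that for every $v$,
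$$\operatorname{vol}A\le\Lambda/12\quad\Longrightarrow\quad\mu_v(A)\le1/2.\tag{10}$$

Use the inner product weighted by $\rho$, and let $\mathcal E(f)=\sum_{\{u,v\}}c_{uv}(f_u-f_v)^2$. Suppose that $f\ge0$ and $\langle f,1\rangle=1$, and let $g=\max\{f-1/\Lambda,0\}$. The support of $g$ has volume at most $\Lambda$. Integrating over the level sets of $g^2$ and applying Cauchy–Schwarz gives
$$\varphi\|g\|^2\le\sum_{\{u,v\}}c_{uv}|g_u^2-g_v^2|\le\sqrt{2\,\mathcal E(g)}\,\|g\|.$$
Since $g^2\ge f^2-2f/\Lambda$, we obtain $\mathcal E(f)\ge\mathcal E(g)\ge\frac{\varphi^2}2\big(\|f\|^2-2/\Lambda\big)$.

The spectrum of $\tilde P$ lies in $[0,1]$, so $\|\tilde Pf\|^2\le\|f\|^2-\mathcal E(f)/2$. Hence
$$\|\tilde Pf\|^2-2/\Lambda\le(1-\varphi^2/4)\big(\|f\|^2-2/\Lambda\big).$$
Start from $f=\mathbf 1_{\{v\}}/\rho_v$, which has $\|f\|^2\le1$. After $t$ steps, $\|\tilde P^tf\|^2\le2/\Lambda+n^{-2}\le3/\Lambda$. By reversibility,
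$$\mu_v(A)=\langle\tilde P^tf,\mathbf 1_A\rangle\le\sqrt{3\operatorname{vol}A/\Lambda},$$
which proves (10).

We also need a bound in the other direction. The operator $\tilde P$ does not increase the $\rho$-weighted $L^1$ norm, and $\tilde P\mathbf 1_U-\mathbf 1_U$ has norm $\partial U$. Telescoping gives, for every $U$,
$$\sum_v\rho_v\,|\mu_v(U)-\mathbf 1_U(v)|\le t\,\partial U.\tag{11}$$

*Step 2: Few traces on a set of users.* Fix $T\subseteq V$, and define
$$\operatorname{cost}_T(U)=\kappa\sum_{v\in T}|\mu_v(U)-\mathbf 1_U(v)|.$$
We claim that the sets $U$ with $\partial U\le\alpha\kappa$ and $\operatorname{cost}_T(U)\le4\alpha\kappa$ have at most $n^{290\alpha}$ distinct *traces* $U\cap T$.

For each $v\in T$, add a new vertex $\hat v$ joined to each $u\in V$ with weight $\kappa\mu_v(u)$. Also link the new vertices by a path of total weight at most $\kappa$.

The edges of this path are $\kappa/12$-heavy. To see this, take a cut separating two new vertices, and suppose that its restriction to $V$ has weight less than $\kappa/12$. By Definition 4, one side $A\subseteq V$ has volume less than $\Lambda/12$. One of the two new vertices lies on that side, and by (10) it sends weight at least $\kappa/2$ across the cut.

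Extend each set $U$ in the claim by adding $\hat v$ for every $v\in U\cap T$. The resulting cut has weight at most
$$\partial U+\operatorname{cost}_T(U)+\kappa\le6\alpha\kappa=72\alpha\cdot\kappa/12.$$
The path edges in this cut determine $U\cap T$ up to complementation in $T$. By the projection theorem, and allowing for the trivial cut, the number of traces is at most $2\big((2n)^{144\alpha}+1\big)\le n^{290\alpha}$.

*Step 3: Packing.* Call a family of sets *separated* if each member has $\partial U\le\alpha\kappa$ and any two members satisfy $\operatorname{vol}(U\oplus U')>L\alpha\kappa$. Suppose that a separated family $\mathcal F$ has exactly $n^{300\alpha}$ members. Put each $v$ in $T$ independently with probability $\rho_v/(t\kappa)\le1$.

Two members have the same trace with probability at most $e^{-L\alpha/t}=n^{-601\alpha}$. So with probability at least $3/4$, all traces are distinct.

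By (11), each member has expected cost at most $\alpha\kappa$. So with probability at least $1/2$, the average cost over $\mathcal F$ is at most $2\alpha\kappa$. In that case at least half of the members have cost at most $4\alpha\kappa$.

Some $T$ has both properties. Step 2 then gives $n^{300\alpha}/2\le n^{290\alpha}$, which is false. Hence every separated family has fewer than $n^{300\alpha}$ members, and any maximal one serves as $\mathcal N_\alpha$. □

### A.4 Proof of Theorem 12

Let $A$ contain a fraction $a_i$ of layer $i$. Summing over pairs of consecutive layers,
$$\partial A=D^2\sum_i\big(a_i(1-a_{i+1})+a_{i+1}(1-a_i)\big),\qquad\operatorname{vol}A=D^2\sum_i(a_i+a_{i+1}).$$
If two consecutive fractions lie on opposite sides of $1/2$, their term in the first sum is at least $1/2$, so $\partial A\ge D^2/2$. Otherwise, after complementing $A$ if necessary, all $a_i\le1/2$, and $\partial A\ge\frac12\operatorname{vol}A$. This proves the connectivity claim.

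Represent RIPOSTE by independent uniform numbers $X_u$, with $u$ reposting when $X_u\le F(1/s)$. Recall that $F(1/s)\le\lambda/s$. Group the layers into consecutive triples. Call a triple *closed* if $X_u>\lambda/D$ for every user in its two outer layers. Triples are closed independently, each with probability $(1-\lambda/D)^{2D}\ge e^{-4\lambda}$.

The middle layer of a closed triple without seeds is never informed. The first user to inform it would have $s\ge D$, and would therefore need $X_u\le\lambda/D$. So the item cannot cross such a triple. The expected number of triples reached is at most $\sigma(1+2e^{4\lambda})$, and each contains $3D$ users. □
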